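# Curated Retraining of Imperfect Generative Models Provably Improves Reward Above a Sharp Likelihood Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly trained on outputs of earlier models that users picked from pools of $K$ candidates. Ferbach et al. (2024) proved that this loop maximizes the users' reward if each generation reproduces the curated distribution exactly. We determine how well a generation actually has to fit.

First, maximum likelihood alone guarantees nothing. For every finite $K\ge2$, every data density and every bounded reward with at least four values, exact retraining in some one-parameter exponential family converges to the *lowest* reward.

Second, progress has an exact threshold. If the new model improves the log-likelihood of the curated data by more than

$$g_K=\log K-1+\tfrac1K-\max_{0<u<1}\mathrm{kl}(u^K\,\|\,u),$$

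then a fixed quantile score of the reward increases, for every reward and every learner. Any smaller gain can be sustained forever by a periodic loop.

Third, when the reward is bounded above, capturing a fixed fraction of the available gain ensures monotone convergence. The required fraction is below one for every $K$ and equals $(\log\log\log K+O(1))/\log K$ as $K\to\infty$.

## 1 Introduction

Synthetic content reaches the Web through its users. A model proposes several outputs, a person keeps one, and that output may enter the next training set. Ferbach et al. (2024) modeled this choice by the Bradley–Terry rule. They showed that retraining on the kept samples drives the reward to its maximum, although the learner sees neither the reward nor the rejected samples.

They define the loop for a general model class, but their results on curation require an exact fit to the curated distribution. Later work on noisy and plural preferences keeps this idealization (Zhao et al., 2025; Falahati et al., 2026). An actual model learns only part of what separates the curated data from its predecessor's output.

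The infinite-pool limit suggests that this is harmless. There the loop is an EM algorithm, and any likelihood improvement raises the expected exponential reward. We show that finite pools behave differently. A positive amount of likelihood improvement can be spent going in circles, and we compute that amount.

**Main contributions.**

- Exact maximum likelihood in a one-parameter exponential family can steer the reward to any prescribed law, including the worst one. A small fraction of real data does not prevent this (Theorem 2.1).
- For every $K$, we find the exact likelihood gain $g_K$ that guarantees progress (Theorem 2.2). The criterion can be tested from the kept samples, without access to the reward (Corollary 2.1).
- We extend reward improvement and variance collapse to learners that capture a fixed fraction of the available gain. Our upper and lower bounds on that fraction match as $K\to\infty$ (Theorem 2.3).

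## 2 Iterative retraining with an imperfect learner

**Notation and conventions.** We identify distributions with their densities. The reward $r$ is a measurable real function, $K\ge2$ is an integer, and logarithms are natural. We write $\mathrm{kl}(a\|b)$ for the divergence between two Bernoulli laws and $W_1$ for the Wasserstein distance. The *reward law* of $p$ is the law of $r(x)$ for $x\sim p$. All proofs are in Appendix A.

**Discrete $K$-choice model.** A user sees independent samples $x_1,\dots,x_K\sim p$ and keeps $x_k$ with probability proportional to $e^{r(x_k)}$. The kept sample has density (Ferbach et al., 2024)

$$\mathcal Cp=p\,H_p,\qquad H_p(x)=\mathbb E_{x_1,\dots,x_{K-1}\sim p}\left[\frac{Ke^{r(x)}}{e^{r(x)}+\sum_{i<K}e^{r(x_i)}}\right]\in(0,K).$$

**Self-consuming loop.** Given a class $\mathcal P$ containing $p_0$, maximum likelihood retraining is

$$p_{t+1}\in\arg\max_{q\in\mathcal P}\ \frac1{1+\lambda}\mathbb E_{p_0}\Big[\log \frac q{p_t}\Big]+\frac\lambda{1+\lambda}\mathbb E_{\mathcal Cp_t}\Big[\log \frac q{p_t}\Big].\tag{1}$$

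We take $\lambda=\infty$ unless stated otherwise. Our counterexamples solve (1) exactly. Our guarantees hold however the next model is produced.

**Gain and signal.** The *gain* of a step from $p$ to $q$ and the *signal* at $p$ are

$$G(p,q)=\mathbb E_{\mathcal Cp}\Big[\log\frac qp\Big],\qquad S(p)=D_{\rm KL}(\mathcal Cp\,\|\,p).$$

Since $G(p,q)=S(p)-D_{\rm KL}(\mathcal Cp\|q)$, the signal is the gain of a perfect learner. It satisfies the usual best-of-$K$ bound, reproved in Appendix A.3:

$$S(p)\le D_K:=\log K-1+1/K.$$

### 2.1 Maximum likelihood alone can minimize the reward

We start with $K=\infty$, where $\mathcal Cp\propto pe^r$. Jensen's inequality gives

$$\log\mathbb E_q[e^r]-\log\mathbb E_p[e^r]\ge G(p,q).\tag{2}$$

Maximum likelihood has $G\ge0$, so $\mathbb E_{p_t}[e^r]$ is nondecreasing in every model class. This is the argument of Dayan and Hinton (1997). Its conclusion fails at every finite $K$.

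> **Theorem 2.1.** Let $K\ge2$, let $p_0$ be a density on $\mathbb R^d$, and let $r$ be bounded. Suppose that the support $\Sigma$ of the reward law of $p_0$ has at least four points, and let $\nu$ be any probability measure on $\Sigma$. There is an exponential family $\mathcal P=\{p_0e^{\theta f-A(\theta)}:\theta\in\mathbb R\}$ in which (1) has a unique solution at every step, and:
>
> (a) For $\lambda=\infty$, every step has positive gain and the reward law of $p_t$ converges weakly to $\nu$.
>
> (b) For every $\varepsilon>0$ and all sufficiently large finite $\lambda$, the reward law of $p_t$ eventually stays within $\varepsilon$ of $\nu$ in $W_1$.

**Discussion.** Taking $\nu=\delta_{\min\Sigma}$ reverses the conclusion of Ferbach et al. with the same data and the same users. The likelihood is strictly concave, and the class contains the data distribution.

Comparing consecutive generations would not reveal the decline. Jensen's inequality gives $\mathbb E_q[H_p]\ge e^{G(p,q)}$. So in (a), a sample of each model is picked over $K-1$ samples of its predecessor with probability above $1/K$.

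### 2.2 The exact gain that guarantees progress

For $u\in(0,1)$, define the *score* $V_u(p)$ as the unique real $v$ such that

$$\mathbb E_p\big[u^{\exp(r(x)-v)}\big]=u.$$

The score equals $r$ when the reward is constant, and it is strictly increasing for stochastic dominance. Up to an additive constant, it is the $u$-quantile of the user's perceived utility, which is the reward plus Gumbel noise. For bounded rewards it tends to $\log\mathbb E_p[e^r]$ as $u\to1$.

Let $u_K\in(0,1)$ maximize $\mathrm{kl}(u^K\|u)$, and put $g_K=D_K-\mathrm{kl}(u_K^K\|u_K)$.

> **Theorem 2.2.** Let $K\ge2$ and $u=u_K$. Then $g_K>0$, and:
>
> (a) For every reward and all $p,q$ with $G(p,q)\ge g_K$,
> $$V_u(q)-V_u(p)\ge(1-u)\big(G(p,q)-g_K\big).$$
>
> (b) Let $0\le g<g_K$ and $\varepsilon>0$. For all large $B$, there are a reward with values in $[0,3B]$ and a finite class $\mathcal P$ on which (1) has unique solutions, is periodic, and gains more than $g$ at every step. In each period, one model puts mass at least $1-\varepsilon$ on $\{r\ge2B\}$ and another puts mass at least $1-\varepsilon$ on $\{r\le B\}$.

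**Discussion.** Part (a) is the finite-pool counterpart of (2). No function of the model can increase strictly around a cycle, so by (b) no other score has a smaller threshold.

Numerically, $g_2\approx0.057$ and $g_4\approx0.158$ nats per kept sample. For comparison, take $K=2$ and $r(x)=Bx$ with $B$ large. Refitting the mean of $\mathcal N(\theta,1)$ then gains about $1/(2\pi)\approx0.159$ at every step, well above $g_2$.

The criterion has a finite-sample form that needs no bound on rewards or likelihood ratios.

> **Corollary 2.1.** Fix $p$, a finite class $\mathcal P$ and $\varepsilon>0$. Let $x_1,\dots,x_N$ be independent samples from $\mathcal Cp$. There is $c>0$, depending only on $K$ and $\varepsilon$, such that with probability at least $1-|\mathcal P|e^{-N\varepsilon}-e^{-cN}$, every $q\in\mathcal P$ satisfies
> $$\frac1N\sum_{i=1}^N\log\frac{q(x_i)}{p(x_i)}>g_K+2\varepsilon\quad\Longrightarrow\quad V_{u_K}(q)>V_{u_K}(p).$$

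With held-out samples, $\mathcal P$ can consist of the trained model alone.

### 2.3 Convergence when a fraction of the signal is learned

As the reward law concentrates, the signal vanishes and even a perfect learner gains less than $g_K$. A convergence theorem therefore needs a relative condition. Call a step *$\rho$-accurate* if $G(p,q)\ge\rho S(p)$. The setting of Ferbach et al. is $\rho=1$.

> **Theorem 2.3.** For every $K\ge2$ there are $u\in(0,1)$ and $\rho_K<1$, depending only on $K$, with the following properties.
>
> (a) For every reward and all $p,q$ with $G(p,q)\ge\rho_KS(p)$,
> $$V_u(q)-V_u(p)\ge(1-u)\big(G(p,q)-\rho_KS(p)\big).$$
>
> (b) Suppose that $r$ is bounded above and every step is $\rho$-accurate, for a fixed $\rho>\rho_K$. Then $V_u(p_t)$ is nondecreasing with a limit $v_\infty$, and
> $$\mathbb E_{p_t}[e^r]\to e^{v_\infty},\qquad \mathrm{Var}_{p_t}[e^r]\to0.$$
> Let $r_*$ be the essential supremum of $r$ under $p_0$. For each $\varepsilon>0$ there are $N$ and $\rho'<1$, depending only on $p_0,r,K,\varepsilon$, such that $v_\infty\ge r_*-\varepsilon$ whenever the first $N$ steps are also $\rho'$-accurate.
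>
> (c) For every $\rho<g_K/D_K$, there is a periodic loop as in Theorem 2.2(b) whose steps are all $\rho$-accurate.
>
> (d) As $K\to\infty$, both $g_K/D_K$ and $\rho_K$ equal
> $$\frac{\log\log\log K+O(1)}{\log K}.$$

**Discussion.** Above the threshold, fitting errors never undo earlier progress in the score, even when they are chosen adversarially at every generation. The limit approaches the optimal reward as the accuracy tends to one.

By (c), a guarantee valid for all rewards needs more than 29% of the signal for $K=2$, and more than 24% for $K=4$. By (d), larger pools lower this requirement very slowly, although it vanishes at $K=\infty$.

## 3 Related work

**Iterative retraining with curation.** Uncurated loops can collapse (Shumailov et al., 2023), and real data can stabilize them (Bertrand et al., 2023). For curated loops with exact fitting, Zhao et al. (2025) treat noisy users and Falahati et al. (2026) treat multiple rewards. Wei et al. (2026) let preferences evolve with the model.

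Zhang et al. (2026) study parametric loops and show that curation can backfire when several models interact. Our counterexamples use one model and one fixed reward. Liu et al. (2026) give finite-sample guarantees when samples are filtered by a reward threshold. We know of no earlier sharp accuracy requirement for $K$-choice curation.

**Monotone improvement by weighted likelihood.** Besides (2), the closest results concern truncation selection, which keeps a fixed top fraction of an infinite population. Ollivier et al. (2017) and Akimoto and Ollivier (2013) prove that it improves the corresponding quantile. We borrow their use of a quantile as the measure of progress. The constant $g_K$ is the divergence between best-of-$K$ selection and the nearest two-level selection rule.

The bound $D_K$ is standard for best-of-$K$ sampling (Beirami et al., 2024). The likelihood-ratio step in Corollary 2.1 is the one used in universal inference (Wasserman et al., 2020).

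**Nontransitive comparisons.** Independent random variables can beat one another in a cycle (Steinhaus and Trybuła, 1959). Usiskin (1964) showed that the largest winning probability achievable around a long cycle tends to $3/4$. Theorem 2.2 is a likelihood analogue for $K$-way choice.

The proof of Theorem 2.1 uses the accessibility argument of Carathéodory and Chow, which Schofield (1978) applied to voting. To show that it applies to Bradley–Terry choice, we use a Pfaffian identity of the type given by de Bruijn (1955).

## 4 Conclusion and open questions

With a finite pool, curated retraining is guaranteed to improve the reward only if the learner fits well enough. We found the required gain exactly for every $K$, and the required fraction of the signal asymptotically.

We have not determined the exact fraction at a fixed $K$. It lies in $[g_K/D_K,1)$, and we conjecture that it equals the lower end. It also remains to measure the gains that deployed models achieve.

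## 5 Broader impacts

A sequence of models can win every comparison with its predecessor and still end at the lowest reward, so evaluations should keep a fixed baseline. Our guarantees concern the reward of the people who curate. They say nothing about whether that reward represents other users.

## References

- Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. *FOGA*, 2013.
- A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv preprint, 2024.
- Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel. On the stability of iterative retraining of generative models on their own data. arXiv preprint, 2023.
- N. G. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 1955.
- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
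- A. Falahati, M. Mohammadi Amiri, K. Larson and L. Golab. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.
- D. Ferbach, Q. Bertrand, A. J. Bose and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.
- C. Liu, Y. Dong, Y. Shen and Q. Lei. A task-centric theory for iterative self-improvement with easy-to-hard curricula. arXiv:2602.10014, 2026.
- Y. Ollivier, L. Arnold, A. Auger and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *JMLR*, 2017.
- N. Schofield. Instability of simple dynamic games. *Review of Economic Studies*, 1978.
- I. Shumailov et al. The curse of recursion: training on generated data makes models forget. arXiv preprint, 2023.
- H. Steinhaus and S. Trybuła. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.*, 1959.
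- Z. Usiskin. Max-min probabilities in the voting paradox. *Ann. Math. Statist.*, 1964.
- L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS*, 2020.
- X. Wei, T. Xie, D. Zhu and X. Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.
- Y. Zhang, X. Wei and X. Zhang. When and how human curation backfires. arXiv:2605.29267, 2026.
- H. Zhao, J. Fu and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Appendix: proofs

Let $w$ be any positive multiple of $e^r$, and let $\phi(s)=\mathbb E_p[e^{-sw}]$. The identity $1/z=\int_0^\infty e^{-sz}ds$ gives

$$H_p=K\int_0^\infty we^{-sw}\phi(s)^{K-1}ds.\tag{3}$$

### A.1 Additional lemma: improving chains connect all reward laws

The function $H_p(x)$ depends only on $y=r(x)$ and on the reward law $\mu$ of $p$, so we write it $H_\mu(y)$. It is strictly increasing in $y$. For a signed measure $\xi$, put $\omega_\mu(\xi)=\int H_\mu\,d\xi$.

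Write $\nu\prec\nu'$ if $\omega_\mu(\nu'-\nu)>0$ for every $\mu$ on the segment $[\nu,\nu']$. A *chain* is a sequence of laws in which each is related to the next in this way. For laws on a compact set, $\omega_\mu(\nu'-\nu)$ is jointly weakly continuous, so the relation is open.

> **Lemma A.1.** Let $Y\subset\mathbb R$ be finite with $|Y|\ge4$, and let $\Delta(Y)$ be the set of laws with support exactly $Y$. If $O\subset\Delta(Y)$ is convex and relatively open, then any point of $O$ is joined to any other by a finite chain in $O$.

*Proof.* Fix $\mu\in O$. For $\xi\in\mathbb R^Y$, let $\phi_\xi(s)=\sum_y\xi(y)e^{-se^y}$. By (3),

$$\omega_\mu(\zeta)=-K\int_0^\infty\phi_\zeta'\,\phi_\mu^{K-1}ds.$$

Let $b(\xi,\zeta)$ be the derivative of this expression with respect to $\mu$ in the direction $\xi$. Define

$$\Omega(\xi,\zeta)=b(\xi,\zeta)-b(\zeta,\xi)=\int_0^\infty(\phi_\xi'\phi_\zeta-\phi_\xi\phi_\zeta')\,dm,\qquad dm=K(K-1)\phi_\mu^{K-2}ds.$$

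*The skew form $\Omega$ has rank at least four.* Choose four points $y_i\in Y$ and set $v(s)=(e^{-se^{y_i}})_{i\le4}$. By Laplace expansion, the Pfaffian of the corresponding $4\times4$ block is

$$\Omega_{12}\Omega_{34}-\Omega_{13}\Omega_{24}+\Omega_{14}\Omega_{23}=\frac12\iint\det[v'(s),v(s),v'(t),v(t)]\,dm(s)\,dm(t).$$

By Rolle's theorem, a nonzero combination of four distinct exponentials has at most three real zeros, counted with multiplicity. So the determinant is nonzero for $s\ne t$. It is continuous and symmetric in $(s,t)$, so it has constant sign off the diagonal. The Pfaffian is therefore nonzero.

*There is a closed chain through $\mu$.* Let $E=\{\xi:\sum_y\xi(y)=0,\ \omega_\mu(\xi)=0\}$. For $\xi$ of total mass zero, integration by parts gives $\Omega(\mu,\xi)=K\omega_\mu(\xi)$. If $\Omega$ vanished on $E$, it would thus vanish on the hyperplane $E\oplus\mathbb R\mu$ and have rank at most two. Hence there are $\xi,\zeta\in E$ with $\Omega(\xi,\zeta)=2$. Since $H_\mu$ is not constant, there is also $\chi$ of total mass zero with $\omega_\mu(\chi)=1$.

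Put $c(t)=(\cos t-1)\xi+(\sin t)\zeta$. The mean of $b(c,c')$ over a period is $\Omega(\xi,\zeta)/2=1$. So $z(t)=\int_0^t(1-b(c,c'))$ is periodic. For small $\varepsilon$, the closed curve $\gamma=\mu+\varepsilon c+\varepsilon^2z\chi$ lies in $O$ and satisfies

$$\omega_\gamma(\gamma')=\varepsilon^2+O(\varepsilon^3)>0.$$

A sufficiently fine inscribed polygon is a chain from $\mu$ to itself.

The relation is open, so we may move either endpoint of this chain slightly. Thus $\mu$ reaches, and is reached from, every nearby point. The classes of mutual reachability are open and $O$ is connected, so there is only one class. ∎

### A.2 Proof of Theorem 2.1

**Step 1: an infinite chain.** Let $\nu_0$ be the reward law of $p_0$, and let $O_j$ be the open $W_1$-ball of radius $1/j$ around $\nu$. Choose increasing finite sets $Y_j\subset\Sigma$ such that $|Y_1|\ge4$, $\max\Sigma\in Y_1$ and $O_j\cap\Delta(Y_j)\ne\emptyset$.

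Strict monotonicity of $H_\mu$ gives $\nu_0\prec\delta_{\max\Sigma}$. By openness and Lemma A.1, a chain leads from $\nu_0$ into $O_1\cap\Delta(Y_1)$. Given a chain ending in $O_j\cap\Delta(Y_j)$, perturb its last vertex into $O_j\cap\Delta(Y_{j+1})$. Then continue inside that set to a point of $O_{j+1}\cap\Delta(Y_{j+1})$. This produces an infinite chain converging to $\nu$.

Each edge has a convex neighborhood on which $\omega_\mu$ is positive in the direction of that edge. Subdivide each edge finely enough for its own neighborhood and those of the adjacent edges, and call the resulting vertices $\nu_0,\nu_1,\dots$. Let $J_k=\{k-1,k,k+1\}\cap\mathbb Z_{\ge0}$. Then $\omega_\mu(\nu_j-\nu_i)>0$ for $i<j$ in $J_k$ and $\mu\in\mathrm{conv}\{\nu_l:l\in J_k\}$.

By compactness there are $\varepsilon_k\downarrow0$ with the following property. If $W_1(\nu_l',\nu_l)\le\varepsilon_{l+1}$ for all $l$, then

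$$\omega_\mu(\nu_j'-\nu_i')\ge\varepsilon_k\quad\text{for }i<j\text{ in }J_k\text{ and }\mu\in\mathrm{conv}\{\nu_l':l\in J_k\}.\tag{4}$$

**Step 2: the sufficient statistic.** In an atomless space, countably many sets of positive mass have pairwise disjoint subsets of positive mass. Indeed, shrink each set to at most a third of the mass of the previous one, then remove from it all later sets.

For each $k\ge1$, approximate $\nu_k$ within $\varepsilon_{k+1}/2$ by a finitely supported law on $\Sigma$. Apply the preceding fact to the sets $\{|r-y|<\varepsilon_{k+1}/2\}$, over all $k$ and all atoms $y$ of the $k$-th approximation. Taking subsets in the right proportions gives disjoint sets $A_k$ whose conditional reward laws $\nu_k'$ are within $\varepsilon_{k+1}$ of $\nu_k$. The mass $a_k$ of $A_k$ can be any number in some interval $(0,\bar a_k]$.

Let $A_0$ be the remaining set. Its reward law $\nu_0'$ is within $\varepsilon_1$ of $\nu_0$ if $\sum_{k\ge1}a_k$ is small.

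Choose gaps $1\le\Gamma_0\le\Gamma_1\le\cdots$, and put $\vartheta_{-1}=0$ and $\vartheta_k=\vartheta_{k-1}+\Gamma_k$. Define the masses by $a_{k+1}/a_k=e^{-\vartheta_k}$ and $\sum_{k\ge0}a_k=1$. They meet the requirements above if the gaps are large enough.

Set $f=k$ on $A_k$. The resulting exponential family is defined for all real $\theta$. Under the parameter $\theta$, the statistic $f$ has law $\pi(k)\propto a_ke^{\theta k}$, and the reward law is $\mu_\theta=\sum_k\pi(k)\nu_k'$.

**Step 3: the drift is positive.** Curation changes the mean of $f$ by

$$\beta(\theta)=\mathrm{Cov}_\theta\big(f,H_{\mu_\theta}(r)\big)=\sum_{i<j}(j-i)\,\pi(i)\pi(j)\,\omega_{\mu_\theta}(\nu_j'-\nu_i').$$

Let $\theta\in[\vartheta_{k-1},\vartheta_k]$. Put $\delta_k=e^{-\Gamma_{\max(k-1,0)}}$ and $\pi_\pm=\pi(k-1)+\pi(k+1)$, with $\pi(-1)=0$. Since $\pi(j+1)/\pi(j)=e^{\theta-\vartheta_j}$, the index $k$ is a mode. Beyond $k\pm1$, the probabilities decay geometrically with ratio at most $\delta_k\le1/e$. Hence

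$$\pi(k)\ge\tfrac15,\qquad\sum_{l\notin J_k}|l-k|\,\pi(l)\le C\delta_k\pi_\pm,$$

where the constants $C$ in this step depend only on $K$.

In particular, $\mu_\theta$ is within $C\delta_k$ in total variation of the convex hull in (4). The function $H_\mu$ is Lipschitz in $\mu$ for that distance. So if $\delta_k/\varepsilon_k$ is small, the pairs inside $J_k$ contribute at least $\varepsilon_k\pi_\pm/10$ to $\beta(\theta)$. The other pairs contribute at most $C\delta_k\pi_\pm$ in absolute value. With large enough gaps, $\beta>0$ on $[0,\infty)$.

**Step 4: the dynamics.** The function $M(\theta)=\mathbb E_\theta f-\mathbb E_0f$ is an increasing bijection of $[0,\infty)$. The log-likelihood is strictly concave, so the unique solution of (1) matches the mean of $f$:

$$M(\theta_{t+1})=\frac\lambda{1+\lambda}\big(M(\theta_t)+\beta(\theta_t)\big).$$

Let $\lambda=\infty$. Since $\beta$ is continuous and positive, $\theta_t$ increases strictly to infinity, and uniqueness of the maximizer makes each gain positive. As $\theta\to\infty$, the law $\pi$ escapes to infinity. Since $\nu_k'\to\nu$, we get $\mu_\theta\to\nu$. This proves (a).

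For (b), choose $M_0$ such that $M(\theta)\ge M_0$ implies $W_1(\mu_\theta,\nu)\le\varepsilon$. For large $\lambda\ge1$, the sequence $M(\theta_t)$ increases by at least a fixed amount whenever it is at most $2M_0$. It never falls by more than half in one step. So it eventually stays at or above $M_0$. ∎

### A.3 Additional lemma: from likelihood gain to score

Fix $p$ and $u$, and write $H=H_p$ and $S=S(p)$. From now on, unmarked expectations are under $p$, and

$$w=\log(1/u)\,e^{r-V_u(p)},\qquad\text{so that }\phi(1)=\mathbb E[e^{-w}]=u.$$

For $0\le\eta<1$, define

$$T_\eta=\eta+(1-\eta)\frac{1-e^{-w}}{1-u},\qquad L_\eta=\mathbb E\Big[H\log\frac H{T_\eta}\Big].$$

Both $H$ and $T_\eta$ have mean one, so $L_\eta\ge0$.

> **Lemma A.2.** Let $0<\eta<1$. If $G(p,q)\ge L_\eta$, then $V_u(q)-V_u(p)\ge(1-u)(G(p,q)-L_\eta)$.

*Proof.* The function $F_q(v)=\mathbb E_q[u^{\exp(r-v)}]$ is strictly increasing and equals $u$ at $v=V_u(q)$. It is 1-Lipschitz because $ze^{-z}\le1$. By Jensen's inequality,

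$$G(p,q)-L_\eta=\mathbb E_{\mathcal Cp}\Big[\log\frac{qT_\eta}{pH}\Big]\le\log\mathbb E_q[T_\eta]\le\mathbb E_q[T_\eta]-1.$$

The definition of $T_\eta$ gives

$$\mathbb E_q[T_\eta]-1=\frac{1-\eta}{1-u}\Big(F_q(V_u(q))-F_q(V_u(p))\Big).\tag{5}$$

The hypothesis makes this quantity nonnegative. Monotonicity and the Lipschitz bound then give the claim. ∎

We also use the standard representation of Bradley–Terry choice as an exponential race. Given $x\sim p$, let $\tau$ be exponential with rate $w(x)$. Its unconditional survival function is $\phi$, so $U=\phi(\tau)$ is uniform on $(0,1)$. With $h(z)=Kz^{K-1}$, equation (3) gives

$$H(x)=\mathbb E[h(U)\mid x],\qquad\mathbb P(U>u\mid x)=1-e^{-w(x)}.\tag{6}$$

By Jensen's inequality, $S\le\int_0^1h\log h=D_K$.

### A.4 Proof of Theorem 2.2

**Part (a).** The function $\mathrm{kl}(u^K\|u)$ is positive on $(0,1)$ and tends to zero at both ends, so $u_K$ exists. Take $u=u_K$. Let $\bar h$ equal $u^{K-1}$ on $(0,u]$ and $(1-u^K)/(1-u)$ on $(u,1)$.

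By (6), $\mathbb E[\bar h(U)\mid x]=T_\eta(x)$ with $\eta=u^{K-1}$. The log-sum inequality gives

$$L_\eta\le\int_0^1h\log(h/\bar h)=D_K-\mathrm{kl}(u^K\|u)=g_K.$$

This integral is positive because $h$ and $\bar h$ are distinct densities. Lemma A.2 now gives (a).

**Part (b).** We build a cycle for noiseless choice, add the noise, and then make maximum likelihood follow the cycle.

*Noiseless choice.* Let $p=z\alpha+(1-z)\gamma$, where $\alpha$ is a density on $[0,1]$ and $\gamma$ is a density on $[2,3]$. Write $\Phi$ for distribution functions. The largest of $K$ samples has density

$$\mathcal C_{\max}p=Kp\,\Phi_p^{K-1}=z^K\alpha^++(1-z^K)\gamma^+,$$

where

$$\alpha^+=K\alpha\,\Phi_\alpha^{K-1}\le K\alpha,\qquad\gamma^+=\frac{K(1-z)}{1-z^K}\,\gamma\,\big(z+(1-z)\Phi_\gamma\big)^{K-1}\le K\gamma.$$

Note that $\alpha^+$ depends only on $\alpha$, and $\gamma^+$ only on $(z,\gamma)$. Also $D_{\rm KL}(\mathcal C_{\max}p\|p)=D_K$.

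Fix $\xi>0$ and an integer $m\ge2$. Define $2m$-periodic sequences as follows.

- For $|t|\le m$, let $\log\frac{z_t}{1-z_t}=\xi(|t|-m/2)$.
- Let $\alpha_t$ be uniform if $t\equiv0\pmod{2m}$, and $\alpha_t=\alpha_{t-1}^+$ otherwise.
- Let $\gamma_t$ be uniform if $t\equiv m\pmod{2m}$, and $\gamma_t=\gamma_{t-1}^+$ otherwise.

Thus each component follows the curation, and is reset when its weight is smallest. Let $p_t=z_t\alpha_t+(1-z_t)\gamma_t$. The chain rule gives

$$D_{\rm KL}(\mathcal C_{\max}p_t\|p_{t+1})=\mathrm{kl}(z_t^K\|z_{t+1})+z_t^KD_{\rm KL}(\alpha_t^+\|\alpha_{t+1})+(1-z_t^K)D_{\rm KL}(\gamma_t^+\|\gamma_{t+1}).$$

Both $\log z$ and $\log(1-z)$ are 1-Lipschitz in the log-odds. The first term is therefore at most $\mathrm{kl}(z_t^K\|z_t)+\xi\le D_K-g_K+\xi$.

The other two terms vanish except at their resets. At a reset the weight is at most $Ke^{\xi-\xi m/2}$. The divergence is at most $2m\log K$, because the component densities are bounded by $K^{2m}$. Hence

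$$\mathbb E_{\mathcal C_{\max}p_t}\Big[\log\frac{p_{t+1}}{p_t}\Big]\ge g_K-\xi-2mK(\log K)\,e^{\xi-\xi m/2}.$$

Choose $\xi$ small and then $m$ large, so that this exceeds $g$ and $z_0=1-z_m\le\varepsilon$.

*Bradley–Terry choice.* Let $r(x)=Bx$. As $B\to\infty$, the function $H_{p_t}$ tends pointwise to $K\Phi_{p_t}^{K-1}$ and stays below $K$.

On a component that is not being reset, $\log(p_{t+1}/p_t)$ is a constant plus $(K-1)\log\Phi_{p_t}$. On a component being reset, it is a constant minus the logarithm of the bounded component density. In both cases it is $p_t$-integrable. By dominated convergence, $G(p_t,p_{t+1})>g$ for all $t$ once $B$ is large.

*Exact maximum likelihood.* Append an independent label in $(\mathbb Z/2m)\cup\{*\}$ that the reward ignores. Its law $\chi_t$ gives mass $\delta$ to $t$, mass $\delta^2$ to $t-1$, mass $\exp(-\delta^{-3/2})$ to each other residue, and the rest to $*$. For small $\delta$,

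$$D_{\rm KL}(\chi_t\|\chi_{t+1})\le\delta\log(1/\delta)+\delta^{1/2},\qquad D_{\rm KL}(\chi_t\|\chi_s)\ge\delta^{-1/2}-\log2\quad(s\not\equiv t,\,t+1).$$

Take $\mathcal P=\{p_t\otimes\chi_t\}$. Curation does not change the label law, so the gain from the $t$-th model to the $s$-th is $G(p_t,p_s)-D_{\rm KL}(\chi_t\|\chi_s)$. For small $\delta$, this exceeds $g$ when $s\equiv t+1$ and is zero when $s\equiv t$. It is negative otherwise, since $G\le D_K$. So the unique maximizer is the next model in the cycle. ∎

### A.5 Proof of Corollary 2.1

Use $u$, $\bar h$ and $\eta$ from the proof of Theorem 2.2(a). By (6), we may extend the samples to independent pairs $(x_i,U_i)$ with density $h(U)$ relative to the law of $(x,U)$ under $p$.

Put $Z_i=\log(h/\bar h)(U_i)$. These variables have mean $g_K$, are at most $\log K$, and have a law that depends only on $K$. By Chernoff's bound, their average exceeds $g_K+\varepsilon$ with probability at most $e^{-cN}$.

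If $V_u(q)\le V_u(p)$, then (5) shows that each variable $e^{-Z_i}q(x_i)/p(x_i)$ has mean at most $\mathbb E_q[T_\eta]\le1$. By Markov's inequality, their product exceeds $e^{N\varepsilon}$ with probability at most $e^{-N\varepsilon}$. A union bound over such $q$ completes the proof. ∎

### A.6 Additional lemmas: bounding $L_\eta$ by the signal

Let $\psi(x,y)=x\log(x/y)-x+y$. Then $S=\mathbb E\,\psi(H,1)$ and $L_\eta=\mathbb E\,\psi(H,T_\eta)$. We use the elementary bounds

$$\frac{(x-y)^2}{2\max(x,y)}\le\psi(x,y)\le\frac{(x-y)^2}{y}.\tag{7}$$

> **Lemma A.3.** Let $K\ge2$ and $u\in(0,1)$. Put $\kappa=(K-1)u^{K-2}$ and $\eta=1-\kappa(1-u)$. Then $0<\eta<1$, and there is $c(K,u)>0$ such that for every $p$ and $r$,
> $$S\ \ge\ S-L_\eta\ \ge\ \frac{\kappa^2}{2K}\mathrm{Var}[e^{-w}]\ \ge\ c(K,u)\,S.$$

*Proof.* The number $\kappa(1-u)$ is a binomial probability, so it lies in $(0,1)$. Let $f$ be a bounded nondecreasing function of $w$. Let $w_1,\dots,w_K$ be independent copies of $w$, with sum $W$. Symmetrizing as in Ferbach et al. (2024),

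$$\mathrm{Cov}(H,f)=\frac{K-1}2\,\mathbb E\Big[\frac{(w_1-w_2)(f(w_1)-f(w_2))}W\Big].$$

Since $\phi\ge u$ on $[0,1]$, we have for $w_1\neq w_2$

$$\mathbb E\Big[\frac1W\,\Big|\,w_1,w_2\Big]\ge u^{K-2}\int_0^1e^{-s(w_1+w_2)}ds\ge u^{K-2}\,\frac{e^{-w_2}-e^{-w_1}}{w_1-w_2}.$$

For the last step, put $x=(w_1+w_2)/2$ and $y=|w_1-w_2|/2\le x$. The integral equals $e^{-x}\sinh(x)/x$, and the quotient equals $e^{-x}\sinh(y)/y$.

Since $T_\eta=1+\kappa(u-e^{-w})$, we obtain $\mathrm{Cov}(H,f)\ge\mathrm{Cov}(T_\eta,f)$. Take $f=\log T_\eta$. Using (7) and $T_\eta\le K$,

$$S-L_\eta=\mathbb E[H\log T_\eta]\ge\mathbb E[T_\eta\log T_\eta]\ge\frac{\kappa^2}{2K}\mathrm{Var}[e^{-w}].$$

Finally, view $H$ as a function of $w$, and let $w_0=\log(1/u)$. For a constant $C_u$ depending only on $u$,

$$|H(w)-H(w_0)|\le K\min\{1,|\log(w/w_0)|\}\le C_uK\,|e^{-w}-u|.$$

So $S\le\mathrm{Var}[H]\le C_u^2K^2\,\mathrm{Var}[e^{-w}]$. ∎

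> **Lemma A.4.** Let $n=K-1$, $\ell=\log K$, $a=4\log\ell$ and $u=e^{-a/n}$. There are absolute constants $K_0$ and $C$ such that for $K\ge K_0$ and every $p$ and $r$, some $\eta\in(0,1)$ satisfies
> $$L_\eta\le\frac{\log a+C}{\ell}\,S.$$

*Proof.* Throughout, $K$ is large, and constants are absolute and may change from line to line. If $S=0$, the reward is almost surely constant by Lemma A.3, and $L_\eta=0$. Assume $S>0$.

Put $R=Kw/(w+a)$. Since $\max(1,w)\le w/(1-e^{-w})\le1+w$,

$$\frac12\le\frac R{T_0}\le\frac Kn\min(a,1+w).\tag{8}$$

**Case 1: $S\ge\ell^{-2}$.** Take $\eta=\ell^{-3}$. Split the integral (3) at $s=1$, writing $H=H_1+H_2$.

For $s\le1$, Jensen's inequality gives $\phi(s)\le u^s$, so $H_1\le R$. Also $H_2\le K$ and $\mathbb E[H_2]=u^K\le\ell^{-4}$. The log-sum inequality and (8) give

$$L_\eta\le\mathbb E\Big[H_1\log\frac{H_1}{(1-\eta)T_0}\Big]+\mathbb E\Big[H_2\log\frac{H_2}\eta\Big]\le\mathbb E[H\min(\log a,w)]+C\ell^{-3}.$$

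Let $A=\{w>\ell^{-3}\}$. It follows that $L_\eta\le\mathbb E[H1_A]\log a+C\ell^{-3}$.

Markov's inequality for $1-e^{-w}$ gives $\mathbb P(A)\le\ell^4/K$. Apply the entropy inequality $\mathbb E[Hf]\le S+\log\mathbb E[e^f]$ to $f=1_A\log(K/\ell^7)$:

$$(\ell-7\log\ell)\,\mathbb E[H1_A]\le S+\ell^{-3}.$$

Since $\ell^{-3}\le S/\ell$, the lemma follows in this case.

**Case 2: $S<\ell^{-2}$.** Put $\delta=S^{3/4}$, so that $\delta\le1/\ell$ and $\delta^2\le S/\ell$. We first prove that

$$|H-R|\le C\delta(1+R)\quad\text{for all }w>0.\tag{9}$$

Choose $b>0$ so that $y=e^{-w/b}$ has mean $m=e^{-1/n}$, and let $\varphi(s)=\mathbb E[y^s]$. Lemma A.3, applied with $m$ in place of $u$, gives $\mathrm{Var}[y]\le CS/n$. For $s\ge0$ and $y\in(0,1]$,

$$|y^s-m^s-sm^{s-1}(y-m)|\le C(1+s)^2(y-m)^2.$$

For $y\ge1/4$ this is Taylor's formula. For $y<1/4$, the left side is at most $1+2s$ and $|y-m|\ge1/4$. Taking expectations,

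$$|\varphi(s)-e^{-s/n}|\le C(1+s)^2S/n.\tag{10}$$

We now compare $\varphi(s)^n$ with $e^{-s}$ on three ranges. Let $s_*=2\ell+\log(1/S)$.

- For $s\le2\ell$, we have $(1+s)^2S\le9$. So (10) gives $\varphi(s)^n=e^{-s}\big(1+O((1+s)^2S)\big)$.
- For $2\ell\le s\le s_*$, both $\varphi(s)^{n-1}$ and $e^{-s(n-1)/n}$ are at most $CK^{-2}$, by the first range and monotonicity. So (10) gives $|\varphi(s)^n-e^{-s}|\le Cs_*^2SK^{-2}\le C\delta/K$.
- For $s\ge s_*$, both $\varphi(s)^n$ and $e^{-s}$ are at most their values at $s_*$, and hence at most $C\delta/K$.

Thus $|\varphi(s)^n-e^{-s}|\le C\delta(e^{-s/2}+1/K)$ for all $s\ge0$. Using (3) with $w/b$ in place of $w$,

$$\Big|H-\frac{Kw}{w+b}\Big|\le C\delta\Big(1+\frac{Kw}{w+b}\Big).$$

It remains to locate $b$. We have $\varphi(b)^n=u^n=e^{-a}$. On $[0,2a]$, the first range gives $n\log\varphi(s)=-s+O(a^2S)$, and $a^2S\le\delta$. Since $\varphi$ is decreasing, $|b-a|\le C\delta$. This proves (9).

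Now take $\eta=1/\ell$ and $T=T_\eta$. We compare $\psi(H,T)$ with $\psi(H,1)$ pointwise.

*Suppose $w\le1/\ell$.* Both $R$ and $T$ equal one at $w=a/n$. On $[0,1/\ell]$, both have derivative $(K/a)(1+O(1/\ell))$. Hence $|T-R|\le C|R-1|/\ell$. Combined with (9), this gives

$$|H-T|\le\frac C\ell|H-1|+C\delta.$$

If $H\le1/2$, then (7) and $T\ge1/\ell$ give $\psi(H,T)\le C/\ell$, while $\psi(H,1)\ge\psi(1/2,1)>0$. If $H>1/2$, then $T\ge H/2$, and (7) gives $\psi(H,T)\le C\ell^{-2}\psi(H,1)+C\delta^2$. In both cases,

$$\psi(H,T)\le\frac C\ell\,\psi(H,1)+C\delta^2.$$

*Suppose $w>1/\ell$.* Then $R\ge K/\ell^2$, and (9) gives $R/2\le H\le2R$. Also $T_0/2\le T\le T_0$, so (8) gives $1/4\le H/T\le8a$. Therefore

$$\psi(H,T)\le H(\log a+C),\qquad\psi(H,1)\ge H(\ell-2\log\ell-2).$$

So $\psi(H,T)\le\frac{\log a+C}\ell\,\psi(H,1)$.

Taking expectations over both regions and using $\delta^2\le S/\ell$ completes the proof. ∎

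### A.7 Proof of Theorem 2.3

**Part (a).** For large $K$, take $u$ from Lemma A.4 and $\rho_K=(\log a+C)/\ell<1$. For the remaining $K$, take $u=1/2$ and $\rho_K=1-c(K,1/2)$ from Lemma A.3. In either case, for every $p$ and $r$, some $\eta$ satisfies $L_\eta\le\rho_KS(p)$. Apply Lemma A.2.

**Part (b).** By (a),

$$V_u(p_{t+1})-V_u(p_t)\ge(1-u)(\rho-\rho_K)S(p_t).$$

The scores are at most $\sup r$. So they converge to some $v_\infty$, and $\sum_tS(p_t)<\infty$.

Under $p_t$, the variable $u^{\exp(r-V_u(p_t))}$ has mean $u$. Its variance tends to zero by Lemma A.3. Hence the reward law of $p_t$ converges to $\delta_{v_\infty}$. Since $e^r$ is bounded, its mean and variance converge as stated.

For the last claim, let $\bar p_t=\mathcal C^tp_0$ be the exact loop. Ferbach et al. (2024) prove that $\mathbb E_{\bar p_t}[e^r]\to e^{r_*}$ whenever $r_*<\infty$. Since $r\le r_*$ almost surely under $\bar p_t$, its reward law tends to $\delta_{r_*}$. So $F_{\bar p_N}(r_*-\varepsilon)<u$ for some $N$.

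Coupling the $K$ candidates shows that $\mathcal C$ is $K$-Lipschitz in total variation. A $\rho'$-accurate step has $D_{\rm KL}(\mathcal Cp_t\|p_{t+1})\le(1-\rho')D_K$. Pinsker's inequality and induction give

$$\mathrm{TV}(p_N,\bar p_N)\le K^N\sqrt{(1-\rho')D_K}.$$

For $\rho'$ close to one, we therefore have $F_{p_N}(r_*-\varepsilon)<u$. Thus $v_\infty\ge V_u(p_N)>r_*-\varepsilon$.

**Part (c).** Apply Theorem 2.2(b) with $g=\max(\rho,0)\,D_K$, and use $S\le D_K$.

**Part (d).** The value of $\rho_K$ chosen in (a) has the stated form, since $\log a=\log\log\log K+\log4$.

To estimate $g_K$, write $u^K=e^{-x}$ with $x>0$. Uniformly in $x$,

$$\mathrm{kl}(u^K\|u)=(1-e^{-x})\log\frac K{\min(x,K)}+O(1).$$

For $x\ge K$, this gives $D_K-\mathrm{kl}(u^K\|u)=\ell+O(1)$. For $x\le K$, it gives

$$D_K-\mathrm{kl}(u^K\|u)=\ell e^{-x}+\log(1+x)+O(1).$$

At $x=\log\ell$, the right side is $\log\log\ell+O(1)$. For $x\ge\frac12\log\ell$, it is at least $\log\log\ell-O(1)$. For smaller $x$, it is at least $\sqrt\ell-O(1)$.

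Hence $g_K=\log\log\log K+O(1)$. Dividing by $D_K=\log K+O(1)$ completes the proof. ∎
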